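# Minimax-Optimal Offline RL with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Options are a standard tool for long-horizon reinforcement learning (RL). Hu and Leung (2023) gave the first sample complexity bounds for offline RL with options. For horizon $H$, their upper and lower bounds differ by a factor $H^2$ on state-option data, and their guarantee on state-action data is weaker still. We determine the minimax sample complexity for both kinds of data, up to logarithmic factors. Let $C$ be the single-policy concentrability, $\overline Z$ the number of timestep-state pairs at which the optimal hierarchical policy may select an option, and $N$ the number of timestep-state-action triples it may visit. Learning an $\epsilon$-optimal hierarchical policy takes
$$\tilde\Theta\Big(\frac{CH^2\overline Z}{\epsilon^2}\Big)\ \text{ state-option episodes,}\qquad\text{or}\qquad \tilde\Theta\Big(\frac{CH^2\overline Z}{\epsilon^2}+\frac{CHN}{\epsilon}\Big)\ \text{ state-action episodes.}$$
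One polynomial-time algorithm attains both rates without knowing $C$, $\overline Z$ or $N$. The expected number of option selections, which enters the earlier bounds, does not affect either rate once it is allowed to reach two. The additive term $CHN/\epsilon$ is the price of erasing the option labels from the data.

## 1 Introduction

Long horizons make reinforcement learning (RL) difficult. The *options* framework (Sutton et al., 1999) addresses this by letting the agent commit to closed-loop policies that last many timesteps, so that only a *hierarchical policy* for selecting them has to be learned. When exploration is unsafe or expensive, this policy must be learned *offline*, from previously collected episodes.

Hu and Leung (2023) initiated the sample complexity analysis of this problem. They consider a dataset $\mathcal D_1$ of state-option transitions and a dataset $\mathcal D_2$ of state-action transitions. Their bounds involve two measures of the optimal hierarchical policy: the expected number $Z^*$ of option selections in an episode, and the number $\overline Z^*$ of places where a selection can occur. The bounds do not match. They leave open which measure makes options useful, and whether state-action data are really less informative.

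In this paper, we answer both questions. First, we prove stronger information-theoretic lower bounds, including one that separates the two datasets. Second, we give a version of pessimistic value iteration that penalizes each option once, according to an estimated *effective sample size*. Third, we show that this algorithm matches the lower bounds for both datasets. The table lists the number of episodes needed for $\epsilon$-suboptimality, omitting logarithms. The coefficients are defined in Sections 3 and 5.

| Setting | Hu and Leung (2023) | This paper |
|---|---|---|
| $\mathcal D_1$, upper bound | $C_1H^3Z^*\overline Z^*/\epsilon^2$ | $C_1H^2\overline Z^*/\epsilon^2$ |
| $\mathcal D_1$, lower bound | $C_1HZ^*\overline Z^*/\epsilon^2$ | $C_1H^2\overline Z^*/\epsilon^2$ |
| $\mathcal D_2$, upper bound under their coverage | $C_2H^3SZ^*\overline Z^*/\epsilon^2$, after a burn-in | $C_2H^2\overline Z^*/\epsilon^2$ |
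| $\mathcal D_2$, upper and lower bound under state-action coverage | none | $C_{\rm act}(H^2\overline Z^*/\epsilon^2+HN^*/\epsilon)$ |

## 2 Related Work

**Learning with Options** Most guarantees for options concern online learning (Brunskill and Li, 2014; Fruit and Lazaric, 2017; Drappo et al., 2023; Jonsson et al., 2026). In the offline setting, Wibault et al. (2026) study abstraction in goal-conditioned tasks. Guo et al. (2017) and Deng and Hanna (2026) evaluate a fixed hierarchical policy, with and without option labels respectively. The closest work is that of Hu and Leung (2023). We use their model and the backward recursion of their PEVIO algorithm. To our knowledge, their bounds are the best published ones for this problem.

**Offline RL** Pessimism permits learning when the data cover only one good policy (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021; Yin and Wang, 2021). With primitive actions and concentrability $C^*$, Li et al. (2024) attain the minimax rate of $\tilde\Theta(H^3SC^*/\epsilon^2)$ episodes without burn-in. We borrow their two-fold subsampling. We also use empirical Bernstein penalties (Maurer and Pontil, 2009), the total variance argument of Azar et al. (2013), and the idea of assigning value zero to rarely observed pairs (Liu et al., 2020).

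For evaluating a *fixed* policy, the size of the model can be confined to lower-order terms (Yin and Wang, 2020; Ren et al., 2021). Ma et al. (2022), building on the moment matching method of Wu and Yang (2019), show in bandits that an unknown behavior policy has a cost that grows with the support of the target policy. Our second lower bound carries this method over to learning with options.

## 3 Preliminaries

### 3.1 Episodic MDP with Options

An episodic MDP with options has $S$ states, $A$ actions, $O$ options, horizon $H$, transition kernels $P_h$, deterministic rewards $r_h(s,a)\in[0,1]$, and a fixed initial state $s_1$. All states at timestep $H+1$ are identified with one terminal state $\bot$.

An option $o$ draws its actions from $\pi^o_h(\cdot|s)$. On arrival at state $s$ at timestep $h$, it terminates with probability $\beta^o_h(s)$, where $\beta^o_{H+1}\equiv1$. At timestep 1 and after each termination, a hierarchical policy $\mu$ selects an option from $\mu_h(\cdot|s)$. We write $V^\mu$ for its expected return from $s_1$. We let $\mu^*$ be a deterministic hierarchical policy that maximizes $V^\mu$.

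A *call* $y=(h,s,o)$ is the selection of option $o$ at state $s$ and timestep $h$. The execution of a call until termination is a *run*. A run $\omega$ has a cumulative reward $u(\omega)$ and ends at timestep $t(\omega)$ in state $s(\omega)$.

Let $\theta^\mu(y)$ be the probability that an episode under $\mu$ contains the call $y$. Let $d^\mu(h,s,a)$ be the probability that it takes action $a$ in state $s$ at timestep $h$. Define
$$Z^*=\sum_y\theta^{\mu^*}(y),\qquad \overline Z^*=|\{y:\theta^{\mu^*}(y)>0\}|,\qquad N^*=|\{(h,s,a):d^{\mu^*}(h,s,a)>0\}|.$$
Then $Z^*\le H$, $\ \overline Z^*\le\min\{HS,N^*\}$, and $H\le N^*\le HSA$.

### 3.2 Offline RL with Options

A behavior policy $\rho$ generates $K$ independent episodes, which are recorded in one of two ways.

- Dataset $\mathcal D_1$ lists the calls in each episode and the cumulative rewards of their runs. Here $\rho$ is hierarchical.
- Dataset $\mathcal D_2$ lists the states, actions and rewards. Here $\rho$ is arbitrary and may depend on the history within the episode.

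The learner knows the options, but not $P$, $r$ or $\rho$. It outputs a hierarchical policy $\widehat\mu$, and $\mathrm{SubOpt}(\widehat\mu)=V^{\mu^*}-V^{\widehat\mu}$. With the conventions $0/0=0\cdot\infty=0$, define
$$C_1=\max_y\frac{\theta^{\mu^*}(y)}{\theta^\rho(y)},\qquad C_{\rm act}=\max_{h,s,a}\frac{d^{\mu^*}(h,s,a)}{d^\rho(h,s,a)}.$$
If $\rho$ is hierarchical, then $C_{\rm act}\le C_1$, because $d^\mu$ is a linear function of $\theta^\mu$ with nonnegative coefficients (see (1) below).

Fix $H,S,A$. Let $\mathcal M(C,z,\overline z,\overline n)$ be the class of instances with at most $A+2$ options, a hierarchical behavior policy, and an optimal $\mu^*$ such that
$$C_1\le C,\qquad Z^*\le z,\qquad \overline Z^*\le\overline z,\qquad N^*\le\overline n.$$
The following theorem is proved in Appendix B.

**Theorem 1** (Information-theoretic lower bounds). *There is an absolute constant $c_0>0$ such that the following holds for all integers $H,S\ge4$, $A\ge3$, $K\ge1$ and $8H\le\overline n\le HSA$.*

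*(i) Let $C\ge2$, and let $\overline z$ be an integer with $2\le\overline z\le\min\{HS,\overline n\}$. For every algorithm, even one that sees both records of each episode, some instance in $\mathcal M(C,2,\overline z,\overline n)$ has*
$$\mathbb E[\mathrm{SubOpt}(\widehat\mu)]\ge c_0H\min\Big\{1,\sqrt{C\overline z/K}\Big\}.$$

*(ii) Let $C\ge3$ and $\overline n\ge10^5$. For every algorithm that sees only $\mathcal D_2$, some instance in $\mathcal M(C,1,1,\overline n)$ has*
$$\mathbb E[\mathrm{SubOpt}(\widehat\mu)]\ge c_0H\min\Big\{1,\ \frac{C}{\log^2\overline n},\ \frac{C\overline n}{K\log\overline n}\Big\}.$$

For $z\ge2$, part (i) raises the lower bound $\Omega(CHz\overline z/\epsilon^2)$ of Hu and Leung (2023, Theorem 2) by a factor $H/z$. Part (ii) holds even though the optimal policy makes only one decision.

## 4 The PEVIO-ES Algorithm

We treat the two datasets together. A *cell* is the unit whose outcome the dataset records.

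- For $\mathcal D_1$, a cell is a call $(h,s,o)$. Its outcome is $(u(\omega),t(\omega),s(\omega))$.
- For $\mathcal D_2$, a cell is a triple $(h,s,a)$. Its outcome is $(r_h(s,a),h+1,s')$, where $s'$ is the next state.

In both cases $h$ is the timestep of the cell. We write $P_x$ for the law of the outcome of cell $x$.

A run is a sequence of cells with increasing timesteps, together with their outcomes. For $\mathcal D_1$ it has one cell. For $\mathcal D_2$, the known functions $\pi^o$ and $\beta^o$ choose the cells and the stopping time. Substituting other outcome laws for $P_x$ therefore defines another law on runs.

Let $p_y(x)$ be the probability that a run of $y$ visits cell $x$. Let $q^\mu(x)$ be the probability that an episode under $\mu$ visits $x$. Thus $q=\theta$ for $\mathcal D_1$ and $q=d$ for $\mathcal D_2$. Every hierarchical policy satisfies
$$q^\mu(x)=\sum_y\theta^\mu(y)\,p_y(x).\tag{1}$$

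Algorithm 1 is PEVIO with **E**ffective **S**ample sizes (PEVIO-ES). For $\xi\in(0,1)$, it uses $L=\log\big(16(HSAOK)^2/\xi\big)$.

---

**Algorithm 1** PEVIO-ES

1. Take two disjoint groups of $\lfloor K/2\rfloor$ episodes. Let $n'_x$ and $n''_x$ be their numbers of visits to cell $x$.
2. If $n'_x\ge320L$, call $x$ *retained* and set $n_x=2\lfloor n'_x/8\rfloor$. Otherwise call $x$ *discarded*. If $n''_x<n_x$ for some retained $x$, return an arbitrary policy.
3. For retained $x$, let $\widehat P_x$ be the empirical law of its first $n_x$ outcomes in the second group. For discarded $x$, let $\widehat P_x$ be the point mass at $(0,H+1,\bot)$. Write $\widehat p_y$, $\widehat E_y$ and $\widehat{\rm Var}_y$ for the visit probabilities, mean and variance of a run of $y$ under $\widehat P$.
4. Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, compute for every call $y=(h,s,o)$:
$$G_y(\omega)=u(\omega)+\widehat V_{t(\omega)}(s(\omega)),\qquad \widehat m_y=\min\Big\{K,\ \min_{x\text{ retained}}\frac{n_x}{\widehat p_y(x)}\Big\},$$
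$$\Gamma_y=24\sqrt{\frac{\widehat{\rm Var}_y(G_y)L}{\widehat m_y}}+\frac{200HL}{\widehat m_y},\qquad \widehat Q(y)=\max\{0,\ \widehat E_yG_y-\Gamma_y\}.$$
Then set $\widehat V_h(s)=\max_o\widehat Q(h,s,o)$, and let $\widehat\mu_h(s)$ be a maximizer.
5. Return $\widehat\mu$.

---

The effective sample size $\widehat m_y$ estimates how many runs of $y$ could be simulated before the data at some retained cell are used up. For $\mathcal D_1$, step 4 only computes sample means and variances. For $\mathcal D_2$, a forward recursion over timestep-state pairs gives $\widehat p_y$, and a backward recursion gives the first two moments of $G_y$. This costs $O(KH+H^2S^3AO)$ operations in total.

The guarantee depends on two coverage coefficients:
$$\Lambda^\mu=\sum_y\theta^\mu(y)\max_x\frac{p_y(x)}{q^\rho(x)},\qquad \Psi^\mu=\sum_y\theta^\mu(y)\sum_x\frac{p_y(x)}{q^\rho(x)}=\sum_x\frac{q^\mu(x)}{q^\rho(x)}.\tag{2}$$
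Its proof is in Appendix C.

**Theorem 2** (Suboptimality of PEVIO-ES). *For either dataset, with probability at least $1-\xi$, every hierarchical policy $\mu$ satisfies*
$$V^\mu-V^{\widehat\mu}\le c_1H\Big(\sqrt{\frac{\Lambda^\mu L}{K}}+\frac{\Psi^\mu L}{K}\Big),\qquad c_1=2300.$$

**Remark 1.** The usual analysis for primitive actions adds one Bernstein penalty per cell, which puts $\Psi^\mu$ under the square root. One penalty per call gives $\Lambda^\mu$ instead, where the sum over cells is replaced by a maximum.

The difficulty is that options have random durations. In $\mathcal D_2$, the samples that determine $\widehat V_t$ also drive the estimated runs that continue past timestep $t$. Hence $G_y$ and $\widehat E_y$ are dependent, and a confidence bound for a fixed policy does not apply. Lemma 5 handles this dependence by an exponential inequality that runs backward in time.

## 5 Data-Collection and Suboptimality Analysis

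We now specialize Theorem 2 to each dataset and then compare the two. The proofs are in Appendix D.

### 5.1 Learning from State-Option Transitions

**Assumption 1** (Concentrability for $\mathcal D_1$). Some deterministic optimal hierarchical policy has $C_1<\infty$.

This is also Assumption 1 of Hu and Leung (2023).

**Theorem 3** (Suboptimality for dataset $\mathcal D_1$). *Under Assumption 1, for every $K$, with probability at least $1-\xi$,*
$$\mathrm{SubOpt}(\widehat\mu)\le2c_1\sqrt{\frac{C_1H^2\overline Z^*L}{K}}.$$

Theorem 4 of Hu and Leung (2023) gives $\tilde O\big((C_1H^3Z^*\overline Z^*/K)^{1/2}\big)$. Theorem 3 therefore saves a factor $HZ^*$ in the number of episodes, and it matches Theorem 1(i). Hu and Leung suggest that variance reduction can narrow the gap between their bounds. Theorem 1(i) shows that when $Z^*\ll H$, closing that gap also requires a larger lower bound.

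### 5.2 Learning from State-Action Transitions

**Assumption 2** (Concentrability for $\mathcal D_2$). Some deterministic optimal hierarchical policy has $C_{\rm act}<\infty$.

Hu and Leung (2023, Assumption 2) use a different coefficient, which sums over all triples that an option can reach. In our notation it is
$$C_2=\max_y\ \theta^{\mu^*}(y)\sum_{x:\,p_y(x)>0}\frac1{d^\rho(x)}.$$
It is finite exactly when $C_{\rm act}$ is. We give a bound in terms of each.

**Theorem 4** (Suboptimality for dataset $\mathcal D_2$). *Under Assumption 2, for every $K$, with probability at least $1-\xi$, both of the following hold:*
$$\mathrm{SubOpt}(\widehat\mu)\le c_1\Big(\sqrt{\frac{C_{\rm act}H^2\overline Z^*L}{K}}+\frac{C_{\rm act}HN^*L}{K}\Big),\tag{3}$$
$$\mathrm{SubOpt}(\widehat\mu)\le2c_1\sqrt{\frac{C_2H^2\overline Z^*L}{K}}.\tag{4}$$

Theorem 5 of Hu and Leung (2023) gives $\tilde O\big((C_2H^3SZ^*\overline Z^*/K)^{1/2}\big)$ once $K$ exceeds the order of $C_2H^5S^9A^2O^2/(Z^*\overline Z^*)$. Bound (4) saves a factor $HSZ^*$ in episodes and removes this burn-in.

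When the options are the primitive actions, $\overline Z^*=N^*\le HS$, and (3) recovers the rate $\tilde O(H^3SC^*/\epsilon^2)$ of Li et al. (2024). For general options, the leading term replaces $HS$ by $\overline Z^*$, although the data contain no option labels.

### 5.3 Further Discussion

The upper and lower bounds together give the minimax rates.

**Corollary 1** (Minimax rates). *Let $z\ge2$, and let the other parameters satisfy the conditions of both parts of Theorem 1. Up to factors polylogarithmic in $HSAK$, the minimax expected suboptimality over $\mathcal M(C,z,\overline z,\overline n)$ is*
$$H\min\Big\{1,\sqrt{\frac{C\overline z}K}\Big\}\ \text{ for }\mathcal D_1,\qquad H\min\Big\{1,\sqrt{\frac{C\overline z}K}+\frac{C\overline n}K\Big\}\ \text{ for }\mathcal D_2.$$
*The rate for $\mathcal D_2$ is unchanged if the class is enlarged to arbitrary behavior policies with $C_{\rm act}\le C$.*

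The corollary has three consequences.

- **Benefit of options.** Neither rate depends on $z\ge2$. In the worst case, options help by limiting the set of places where a decision may be needed. Making few decisions per episode does not help by itself.
- **Large datasets.** For $K\ge C\overline n^2/\overline z$, the two datasets give the same rate. The factor $\sqrt S$ between the two earlier upper bounds is therefore not inherent.
- **Small datasets.** For $\epsilon=H/\mathrm{polylog}(\overline n)$ small enough for Theorem 1 to apply, $\mathcal D_1$ needs $\tilde\Theta(C\overline z)$ episodes and $\mathcal D_2$ needs $\tilde\Theta(C\overline n)$. The ratio can reach $HSA$ up to logarithms, even when both datasets come from the same hierarchical behavior policy.

## 6 Conclusions

We have determined the minimax sample complexity of offline RL with options for both data-collection procedures, up to logarithmic factors. One polynomial-time algorithm is optimal for both. We have not optimized the logarithms or treated concentrability close to 1. The lower bound that separates the datasets uses the fact that the behavior policy is unknown, and the case of a known behavior policy is left open.

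## A Notations

**Independent samples.** For each cell $x$, draw an infinite i.i.d. sequence from $P_x$. The sequences are independent of each other and of the first group of episodes. Generate the second group by reading the next unused entry at each visit to $x$. This gives the correct law, because that entry has law $P_x$ given the past.

We analyze the version of Algorithm 1 that never stops in step 2 and uses the first $n_x$ entries of each sequence, whether or not they were read. It agrees with Algorithm 1 whenever $n''_x\ge n_x$ for all retained $x$.

Conditionally on the first group, the retained set and the numbers $n_x$ are fixed, and the samples are independent. For a retained cell, $n_x$ is even and
$$n'_x/4\ \ge\ n_x\ \ge\ n'_x/4-2\ \ge\ n'_x/5\ \ge\ 64L.\tag{5}$$

**The truncated model.** Let $\widetilde P_x=P_x$ for retained cells, and let $\widetilde P_x$ be the point mass at $(0,H+1,\bot)$ for discarded cells. A tilde marks quantities computed in this model. Its episodes and runs are those of the true model, stopped at the first discarded cell. Hence
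$$\widetilde p_y\le p_y,\qquad\widetilde\theta^\mu\le\theta^\mu,\qquad \widetilde V^\mu\le V^\mu\le\widetilde V^\mu+H\sum_{x\text{ discarded}}q^\mu(x).\tag{6}$$
Define
$$m_y=\min\Big\{K,\ \min_{x\text{ retained}}\frac{n_x}{\widetilde p_y(x)}\Big\},\qquad\eta_y=\frac L{m_y}.$$
Both depend on the data only through the first group.

**Admissible functions.** Condition on the first group. Let $\mathcal F_t$ be generated by the samples of the cells with timestep at least $t$. A random function $f$ on runs is *admissible* if $f(\omega)$ is $\mathcal F_{t(\omega)}$-measurable for every run $\omega$. The operators $\widetilde E_y$ and $\widehat E_y$ average over $\omega$ with the samples held fixed.

A call at timestep $t$ visits only cells with timestep at least $t$. By backward induction, $\widehat V_t$ is $\mathcal F_t$-measurable and takes values in $[0,H-t+1]$. Thus $G_y/H$ is admissible with values in $[0,1]$.

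## B Proof of Theorem 1

**Construction of hard instances.** Both parts use the same skeleton. Its absorbing states follow Xie et al. (2021), and its waiting state follows Domingues et al. (2021).

The states are a waiting state $s_w=s_1$, two absorbing states $s_g$ and $s_b$, and $S-3$ test states. The actions are $0,\dots,A-1$. Let $H_0=\lfloor H/2\rfloor$ and $I_{\max}=H_0(S-3)$, so that $I_{\max}\ge HS/12$. Choose $I\le I_{\max}$ *sites* $(h,s)$, where $s$ is a test state and $2\le h\le H_0+1$. Let $I_h$ be the number of sites with timestep greater than $h$.

- At $s_w$ and a timestep $h$ with $I_h>0$, action 0 moves to each site of timestep $h+1$ with probability $1/I_h$. Otherwise it stays at $s_w$. Repeating action 0 therefore reaches a uniformly random site.
- At a site, every action leads to $s_g$ or $s_b$. Action 0 leads to each with probability $1/2$.
- All transitions not specified here or below lead to $s_b$.
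- The reward is 1 at $s_g$ for $h\ge H_0+2$, and 0 otherwise.

Reaching $s_g$ from a site yields the return $R=H-H_0-1\ge H/4$.

### B.1 Proof of Part (i)

Take $I=\lceil\overline z/12\rceil\le I_{\max}$ and $\delta=\frac18\min\{1,\sqrt{CI/K}\}$. The instances are indexed by $\mathbf a\in\{1,2\}^I$. At site $i$, action $a_i$ leads to $s_g$ with probability $\frac12+\delta$, and action $3-a_i$ does so with probability $\frac12-\delta$.

There are three options $e_0,e_1,e_2$. Option $e_a$ plays $a$ at test states and 0 elsewhere. Before the end of the episode, it terminates exactly on arrival at a test state.

The behavior policy starts with $e_0$. At a site, it selects each of $e_1,e_2$ with probability $1/C$, and $e_0$ otherwise. An optimal policy starts with $e_0$ and selects $e_{a_i}$ at site $i$. For this policy,
$$C_1=C,\qquad Z^*=2,\qquad\overline Z^*=I+1\le\overline z,\qquad N^*\le3H+I\le\overline n.$$

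Every hierarchical policy satisfies
$$\mathrm{SubOpt}(\widehat\mu)\ge\frac{R\delta}I\sum_i\big(1-\widehat\mu(e_{a_i}|i)\big).$$
Consider two instances that differ only at site $i$. The KL divergence between the laws of their full records is
$$K\cdot\frac2{CI}\cdot2\delta\log\frac{1+2\delta}{1-2\delta}\ \le\ \frac{32K\delta^2}{CI}\ \le\ \frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two expectations of $1-\widehat\mu(e_{a_i}|i)$ therefore sum to at least $1/2$. Averaging over $\mathbf a$ gives expected suboptimality at least $R\delta/4$, which proves part (i). $\square$

### B.2 Proof of Part (ii)

We correlate the quality of an action with the frequency at which the behavior policy takes it, so that the observed actions look like fair coins. The following lemma, proved in Appendix E.1, supplies the prior.

**Lemma 1.** *For an integer $J\ge1$, let $k$ take values in $\{-J,\dots,J\}$ with probabilities proportional to $\binom{2J}{J+k}/(1+k^2)$. Then $\mathbb E(-1)^k\ge1/12$. Moreover, $\mathbb E[(-1)^k(1+k^2)\psi(k)]=0$ for every polynomial $\psi$ of degree less than $2J$.*

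**Step 1. The instances.** Set
$$n_0=\lfloor\overline n/4\rfloor,\qquad I=\min\{I_{\max},n_0\},\qquad A'=\min\{A-1,\lfloor n_0/I\rfloor\}.$$
A *test cell* is a pair $x=(i,a)$ of a site and an action in $\{1,\dots,A'\}$. The number $T=IA'$ of test cells satisfies
$$\overline n/18\le T\le\overline n/4.$$
Indeed, if $A'=\lfloor n_0/I\rfloor$, then $T\ge n_0/2\ge\overline n/10$. Otherwise $I=I_{\max}$ and $T\ge HS(A-1)/12\ge HSA/18$. Let
$$J=\lceil\log_2T\rceil,\qquad\alpha=\min\Big\{1,\ \frac C{12J^2},\ \frac{CT}{12JK}\Big\}.$$

Draw a uniform sign $\chi$ and, independently, i.i.d. variables $k_x$ from the law in Lemma 1. Test cell $x$ leads to $s_g$ if $\chi(-1)^{k_x}=1$, and to $s_b$ otherwise.

There are $A'+3\le A+2$ options, and they do not depend on $(\chi,k)$.

- Option $o_-$ always plays 0. It lasts until the end of the episode.
- Option $o_+$ is the same as $o_-$, except that at a test state it plays, with probability $\alpha$, a uniform action from $\{1,\dots,A'\}$.
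- For $0\le a\le A'$, option $e_a$ plays action 0 with probability $1/4$ and action 1 otherwise at timestep 1. At later timesteps it plays $a$ at test states and 0 elsewhere. Before the end of the episode, it terminates exactly on arrival at a test state.

The behavior policy starts with each of $o_+,o_-$ with probability $1/C$, and with $e_0$ otherwise. When it selects an option at site $i$, it chooses $e_a$, for $a\ge1$, with probability
$$\frac{4\alpha k_{(i,a)}^2}{(C-2)A'},$$
and $e_0$ otherwise. The displayed probabilities sum to at most $12\alpha J^2/C\le1$.

Let $\Xi=T^{-1}\sum_x(-1)^{k_x}$. Starting with $o_-$ has value $R/2$. Starting with $o_+$ has value $R(1+\alpha\chi\Xi)/2$. Starting with any $e_a$ has value at most $R/4$. So an optimal policy starts with $o_+$ or $o_-$, and
$$C_1=C,\qquad Z^*=\overline Z^*=1,\qquad N^*\le3H+2T\le\overline n.$$
Every instance in the prior thus belongs to $\mathcal M(C,1,1,\overline n)$.

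**Step 2. The law of $\mathcal D_2$.** A recorded episode is determined by its first action and, if that action is 0, by the site, the action at the site, and the resulting state. The first action is 0 with probability
$$\pi_0=\frac2C+\frac{C-2}{4C}\ge\frac14,$$
and the site is then uniform. Test cell $x$ is visited with probability
$$\frac{\alpha}{CT}+\frac{C-2}{4CI}\cdot\frac{4\alpha k_x^2}{(C-2)A'}=\frac{\alpha(1+k_x^2)}{CT}.$$

Let $\tau=\alpha(1+J^2)/C\le1/6$ and $\phi(k)=(1+k^2)/(1+J^2)$. The following procedure generates episodes with the same law.

- With probability $1-\pi_0$, play action 1 first.
- With probability $\pi_0-\tau$, go to a uniform site and play 0.
- With probability $\tau$, *probe* a uniform test cell $x=(i,a)$. That is, go to site $i$, play $a$ with probability $\phi(k_x)$, and play 0 otherwise.

The *schedule* consists of the case, site and probed cell of each episode, together with fair coins that decide the result of action 0. It is independent of $(\chi,k)$.

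Let $\mathcal G$ be the event that no cell is probed more than $J$ times. Since $K\tau/T\le J/6$,
$$\mathbb P(\mathcal G^c)\le T\Big(\frac{eK\tau}{T(J+1)}\Big)^{J+1}\le T2^{-J-1}\le\frac12.$$

**Step 3. The sign is hidden.** Fix $\chi$ and a schedule in $\mathcal G$. The dataset is then a function of independent records, one for each test cell. The record of $x=(i,a)$ lists the probes in which $a$ was played and, if there was at least one, the resulting state.

Suppose $x$ is probed $l\le J$ times. The record in which $a$ is never played has probability $\mathbb E(1-\phi(k))^l$, which does not depend on $\chi$.

Given $k_x=k$, a specified pattern with $j\ge1$ plays has probability $\phi(k)^j(1-\phi(k))^{l-j}$. This equals $1+k^2$ times a polynomial of degree at most $2J-2$. By Lemma 1, the pattern is equally likely to occur with $k_x$ even and with $k_x$ odd. Given the pattern, the resulting state is therefore uniform on $\{s_g,s_b\}$ for either value of $\chi$.

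It follows that $\mathcal D_2$ is independent of $\chi$ conditionally on $\mathcal G$.

**Step 4. The loss.** Let $\ell=1-\widehat\mu_1(o_+|s_w)$ if $\chi=1$, and $\ell=\widehat\mu_1(o_+|s_w)$ if $\chi=-1$. By Step 3, $\mathbb E[\ell\,|\,\mathcal G]=1/2$, so $\mathbb E\ell\ge1/4$.

If $\Xi\ge1/24$, then $\mathrm{SubOpt}(\widehat\mu)\ge R\alpha\ell/48$. By Lemma 1 and Hoeffding's inequality, $\mathbb P(\Xi<1/24)\le e^{-T/1152}\le1/8$. Hence the expected suboptimality under the prior is at least
$$\frac{R\alpha}{48}\Big(\frac14-\frac18\Big)=\frac{R\alpha}{384}.$$
Since $R\ge H/4$, $T\ge\overline n/18$ and $J=O(\log\overline n)$, part (ii) follows. $\square$

## C Proof of Theorem 2

Let $c_y=\max_xp_y(x)/q^\rho(x)$. Over the cells with the same timestep as $y$, the values $p_y(x)$ sum to 1 and the values $q^\rho(x)$ sum to at most 1. So $c_y\ge1$ and $\Lambda^\mu\ge1$.

The theorem is therefore trivial if $K<64L$. From now on, and in Appendix E, we assume $K\ge64L$. Then (5) gives
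$$L/K\le\eta_y\le1/64.$$

We use two lemmas, proved in Appendices E.2 and E.3.

**Lemma 2** (Counts). *With probability at least $1-\xi/4$, every retained cell satisfies $n''_x\ge n_x\ge Kq^\rho(x)/45$, and every discarded cell satisfies $q^\rho(x)\le2000L/K$.*

**Lemma 3** (Validity and size of the penalty). *With probability at least $1-3\xi/4$, every call $y$ satisfies*
$$|\widehat E_yG_y-\widetilde E_yG_y|\ \le\ \Gamma_y\ \le\ 48\sqrt{\widetilde{\rm Var}_y(G_y)\,\eta_y}+544H\eta_y.$$

Work on the intersection of these two events, and hold the data fixed.

**Step 1. Pessimism.** For $y=(h,s,o)$, let $\kappa(y)=\widetilde E_yG_y-\widehat V_h(s)$. Lemma 3 and $G_y\ge0$ give
$$0\le\widetilde E_yG_y-\widehat Q(y)\le2\Gamma_y.$$
Hence $\kappa(y)\le2\Gamma_y$ for every call, and $\kappa(y)\ge0$ for every call selected by $\widehat\mu$.

Run any hierarchical policy $\mu$ in the truncated model, and let $y_1,y_2,\dots$ be its calls. Let $Y_j$ be the reward collected before the $j$th call, plus the value of $\widehat V$ at the timestep and state of that call. After the last call, let $Y_j$ be the total return. Then $Y_j\in[0,H]$ for $1\le j\le H+1$.

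Given the history up to and including the selection of $y_j$, the variable $Y_{j+1}$ has mean $Y_j+\kappa(y_j)$ and variance $\widetilde{\rm Var}_{y_j}(G_{y_j})$. Summing the means gives
$$\widetilde V^\mu-\widehat V_1(s_1)=\sum_y\widetilde\theta^\mu(y)\kappa(y).$$
Applying this identity to $\mu$ and to $\widehat\mu$ yields
$$\widetilde V^\mu-\widetilde V^{\widehat\mu}\le B:=2\sum_y\widetilde\theta^\mu(y)\Gamma_y.\tag{7}$$

**Step 2. Total variance.** Write $\mathbb E_j$ for the conditional expectation used in Step 1. Since $\kappa\le2\Gamma$ and $0\le H-Y_j\le H$,
$$\begin{aligned}\widetilde{\rm Var}_{y_j}(G_{y_j})&=\mathbb E_j(H-Y_{j+1})^2-(H-Y_j-\kappa(y_j))^2\\&\le\mathbb E_j(H-Y_{j+1})^2-(H-Y_j)^2+4H\Gamma_{y_j}.\end{aligned}$$
Summing over the calls and taking expectations gives
$$\Sigma:=\sum_y\widetilde\theta^\mu(y)\widetilde{\rm Var}_y(G_y)\le H^2+2HB.$$

**Step 3. Solving for $B$.** Let $W=\sum_y\widetilde\theta^\mu(y)\eta_y$. By Lemma 3 and the Cauchy–Schwarz inequality,
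$$B\le96\sqrt{\Sigma W}+1088HW\le96H\sqrt W+96\sqrt{2HBW}+1088HW.$$
Since $96\sqrt{2HBW}\le B/2+9216HW$, we obtain
$$B\le192H\sqrt W+20608HW.$$
The left side of (7) is also at most $H$, and $\min\{1,20608W\}\le144\sqrt W$. Therefore
$$\widetilde V^\mu-\widetilde V^{\widehat\mu}\le336H\sqrt W.$$

**Step 4. Returning to the true model.** Lemma 2, (6) and $c_y\ge1$ give $1/m_y\le45c_y/K$. Thus $W\le45\Lambda^\mu L/K$. Lemma 2 also gives
$$\sum_{x\text{ discarded}}q^\mu(x)\le\frac{2000L}K\Psi^\mu.$$
Applying (6) to $\mu$ and to $\widehat\mu$, we conclude that
$$V^\mu-V^{\widehat\mu}\le336H\sqrt{\frac{45\Lambda^\mu L}K}+\frac{2000H\Psi^\mu L}K.$$
This proves the theorem, because $336\sqrt{45}<2300$. $\square$

## D Proofs of Theorems 3 and 4 and Corollary 1

Apply Theorem 2 with $\mu=\mu^*$. If $\Lambda^{\mu^*}$ and $\Psi^{\mu^*}$ are both at most $D$, then
$$\mathrm{SubOpt}(\widehat\mu)\le2c_1H\sqrt{DL/K}.\tag{8}$$
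This follows from Theorem 2 when $DL\le K$, and from $\mathrm{SubOpt}\le H$ otherwise.

*Theorem 3.* For $\mathcal D_1$, we have $p_y(x)=\mathbb I[x=y]$. Hence
$$\Lambda^{\mu^*}=\Psi^{\mu^*}=\sum_y\frac{\theta^{\mu^*}(y)}{\theta^\rho(y)}\le C_1\overline Z^*,$$
and (8) applies.

*Theorem 4.* By (1),
$$\theta^{\mu^*}(y)p_y(x)\le d^{\mu^*}(x)\le C_{\rm act}d^\rho(x).$$
So each of the $\overline Z^*$ nonzero terms of $\Lambda^{\mu^*}$ is at most $C_{\rm act}$. Also $\Psi^{\mu^*}\le C_{\rm act}N^*$. This proves (3). Since $p_y(x)\le1$, definition (2) gives $\Lambda^{\mu^*}\le\Psi^{\mu^*}\le C_2\overline Z^*$. Then (8) proves (4).

*Corollary 1.* For the upper bounds, take $\xi=1/(2K)$ in Theorems 3 and 4, and use $C_{\rm act}\le C_1$. For the lower bounds, note that $\mathcal M(C,z,\overline z,\overline n)$ contains both classes in Theorem 1. The bound in part (ii) is at least $c_0H\min\{1,C\overline n/K\}/\log^2\overline n$, and the larger of two lower bounds is at least half their sum. $\square$

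## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

The second claim holds because the $2J$th finite difference of a polynomial of degree less than $2J$ vanishes.

For the first claim, use the partial fraction expansion
$$\frac{(2J)!}{\prod_{k=-J}^J(w-k)}=\sum_{k=-J}^J\binom{2J}{J+k}\frac{(-1)^{J-k}}{w-k}.$$
Setting $w=\sqrt{-1}$ and taking imaginary parts gives
$$\sum_{k=-J}^J\binom{2J}{J+k}\frac{(-1)^k}{1+k^2}=\binom{2J}J\prod_{k=1}^J\frac{k^2}{1+k^2}\ge\binom{2J}J\frac\pi{\sinh\pi}.$$
The last step uses Euler's product for $\sinh$. The normalizing constant of the law of $k$ is at most
$$\binom{2J}J\sum_{k\in\mathbb Z}\frac1{1+k^2}=\binom{2J}J\pi\coth\pi.$$
Hence $\mathbb E(-1)^k\ge1/\cosh\pi>1/12$. $\square$

### E.2 Proof of Lemma 2

An episode visits each cell at most once. So $n'_x$ and $n''_x$ are binomial with mean $\nu_x=\lfloor K/2\rfloor q^\rho(x)\ge Kq^\rho(x)/3$.

By Bernstein's inequality, each count differs from $\nu_x$ by at most
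$$\sqrt{2\nu_xL}+2L/3\le\nu_x/2+2L,$$
except with probability $2e^{-L}$. There are at most $HSAO$ cells, so this holds for all counts with probability at least $1-\xi/4$.

On this event, a retained cell satisfies
$$n''_x\ge\frac{\nu_x}2-2L\ge\frac{n'_x-2L}3-2L\ge\frac{n'_x}4\ge n_x.$$
By (5), it also satisfies $\nu_x\le2n'_x+4L\le3n'_x\le15n_x$. A discarded cell satisfies $\nu_x\le2n'_x+4L\le644L$. The claims follow from $Kq^\rho(x)\le3\nu_x$. $\square$

### E.3 Proof of Lemma 3

We condition on the first group throughout. We first prove an exponential inequality for one cell, and then extend it to runs.

**Lemma 4.** *Let $n$ be a positive even integer, and let $X_1,\dots,X_n$ be i.i.d. in $[-1,1]$ with average $\overline X$. Then*
$$\mathbb E\exp\Big(\frac n8\big(\overline X^2-\mathbb EX_1^2\big)\Big)\le1.$$

*Proof.* Let $U_j=(X_{2j-1}+X_{2j})/2$. By convexity, the exponent is at most $\frac14\sum_{j\le n/2}(U_j^2-\mathbb EX_1^2)$. By independence, it suffices to treat one pair.

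Let $b=\mathbb EX_1$, $v={\rm Var}(X_1)$ and $D=U_1^2-b^2$. Then $|D|\le1$, $\mathbb ED=v/2$, and $\mathbb ED^2\le4\mathbb E(U_1-b)^2=2v$. Using $e^w\le1+w+w^2$ for $|w|\le1$,
$$\mathbb Ee^{D/4}\le1+\frac v8+\frac v8\le e^{v/4}.$$
The claim follows because $U_1^2-\mathbb EX_1^2=D-v$. $\square$

**Lemma 5.** *For every call $y$ and every admissible $g$ with values in $[-1,1]$,*
$$\mathbb E\exp\Big(\frac{m_y}8\big((\widehat E_yg)^2-\widetilde E_y[g^2]\big)\Big)\le1.$$

*Proof.* Arrange the runs of $y$ in the truncated model as the leaves of a finite tree of partial histories. An internal vertex either branches on a known choice of the option (an action or a termination), or is labeled by a cell and branches on the outcome of that cell. The law of a run under $\widehat P$ is supported on the same tree.

For a vertex $\gamma$, let $w(\gamma)$ be the probability of reaching it under $\widetilde P$. This weight is deterministic. Let $\widehat g(\gamma)\in[-1,1]$ be the mean of $g$ when the run is continued from $\gamma$ under $\widehat P$. Writing $\gamma'$ for a child of $\gamma$, telescoping gives
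$$(\widehat E_yg)^2-\widetilde E_y[g^2]=\sum_{\gamma\text{ internal}}w(\gamma)D_\gamma,\qquad D_\gamma=\widehat g(\gamma)^2-\sum_{\gamma'}\widetilde P(\gamma'|\gamma)\,\widehat g(\gamma')^2.$$
At known choices and at discarded cells, the two models branch in the same way. There $D_\gamma\le0$ by Jensen's inequality.

Now let $\gamma$ be labeled by a retained cell $x$ with timestep $t$. Every cell below $\gamma$ has timestep greater than $t$, and every run below $\gamma$ ends after $t$. By admissibility, the values $\widehat g(\gamma')$ are $\mathcal F_{t+1}$-measurable. The value $\widehat g(\gamma)$ is their average over the $n_x$ samples of $x$, which are independent of $\mathcal F_{t+1}$. So Lemma 4 gives
$$\mathbb E\big[e^{n_xD_\gamma/8}\,\big|\,\mathcal F_{t+1}\big]\le1.$$

Over the vertices labeled $x$, the weights $a_\gamma=m_yw(\gamma)/n_x$ sum to $m_y\widetilde p_y(x)/n_x\le1$. By convexity,
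$$F_x:=\exp\Big(\frac{m_y}8\sum_{\gamma\text{ labeled }x}w(\gamma)D_\gamma\Big)\le1-\sum_\gamma a_\gamma+\sum_\gamma a_\gamma e^{n_xD_\gamma/8}.$$
Hence $\mathbb E[F_x|\mathcal F_{t+1}]\le1$.

The variables $F_x$ for the different retained cells of timestep $t$ are $\mathcal F_t$-measurable, and they are independent given $\mathcal F_{t+1}$. Integrating out the samples of timesteps $1,2,\dots,H$ in this order gives $\mathbb E\prod_xF_x\le1$. This proves the lemma. $\square$

We now prove Lemma 3. Fix a call $y$ and drop it from the subscripts.

**Step 1. Deviation bounds.** Let $f$ be admissible with values in $[0,1]$. Fix constants $b\in[0,1]$ and $\lambda\in(0,1]$. For $g=(1\pm\lambda(f-b))/2$,
$$4\big((\widehat Eg)^2-\widetilde E[g^2]\big)\ge\pm2\lambda(\widehat Ef-\widetilde Ef)-\lambda^2\widetilde E(f-b)^2.$$
By Lemma 5 and Markov's inequality, with probability at least $1-2e^{-L}$,
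$$|\widehat Ef-\widetilde Ef|\le\frac\lambda2\widetilde E(f-b)^2+\frac{16\eta}\lambda.\tag{9}$$
The case $b=0$, $\lambda=1$ implies
$$\tfrac12\widetilde Ef-16\eta\ \le\ \widehat Ef\ \le\ \tfrac32\widetilde Ef+16\eta.\tag{10}$$

Let $\mathcal B=\{0,1/K,\dots,1\}$. For every call, we require:

- (10) for the indicator of visiting $x$, for each cell $x$;
- (10) for $(G/H-b)^2$, for each $b\in\mathcal B$;
- (9) for $G/H$, for each $b\in\mathcal B$ and $\lambda\in\mathcal B\setminus\{0\}$.

All these functions are admissible. The total failure probability is at most
$$2HSAO\big(HSAO+(K+1)^2\big)e^{-L}\le10(HSAOK)^2e^{-L}\le3\xi/4.$$
Assume from now on that all these inequalities hold.

**Step 2. The effective sample size.** We claim that
$$m/2\le\widehat m\le4m.\tag{11}$$
For every retained $x$, (10) and (5) give
$$\widehat p(x)\le\frac{\frac32n_x+16L}m\le\frac{2n_x}m.$$
This proves the first inequality.

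The second inequality is clear if $m=K$. Otherwise some retained $x$ has $\widetilde p(x)=n_x/m$. For this cell,
$$\widehat p(x)\ge\frac{\frac12n_x-16L}m\ge\frac{n_x}{4m},$$
so $\widehat m\le4m$.

**Step 3. The variances.** Let $f=G/H$, $\sigma^2=\widetilde{\rm Var}(f)$ and $\widehat\sigma^2=\widehat{\rm Var}(f)$. Choose $b,\widehat b\in\mathcal B$ within $1/K$ of $\widetilde Ef$ and $\widehat Ef$, respectively. Since $K^{-2}\le\eta$, (10) gives
$$\widehat\sigma^2\le\widehat E(f-b)^2\le\tfrac32(\sigma^2+\eta)+16\eta\le2\sigma^2+18\eta,\tag{12}$$
$$\widetilde E(f-\widehat b)^2\le2\widehat E(f-\widehat b)^2+32\eta\le2v,\qquad v:=\widehat\sigma^2+17\eta.\tag{13}$$

**Step 4. The penalty.** We have $17\eta\le v\le\frac14+\frac{17}{64}<1$ and $\eta\ge L/K$. So $\lambda_0=4\sqrt{\eta/v}$ lies in $[1/K,1]$, and some $\lambda\in\mathcal B$ lies in $[\lambda_0,2\lambda_0]$. Apply (9) with this $\lambda$ and with $\widehat b$. By (13),
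$$|\widehat Ef-\widetilde Ef|\le\lambda v+\frac{16\eta}\lambda\le12\sqrt{\eta v}\le12\widehat\sigma\sqrt\eta+50\eta.$$
By (11), $\eta\le4L/\widehat m$, so the right side is at most $\Gamma/H$. This is the first inequality of Lemma 3.

Finally, (11) gives $L/\widehat m\le2\eta$. Together with (12),
$$\frac\Gamma H\le24\sqrt{2\eta(2\sigma^2+18\eta)}+400\eta\le48\sigma\sqrt\eta+544\eta.$$
This is the second inequality. $\square$
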